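\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}

\title{In-Context Learning for Attention Regression:\\ the Exact Rate of Convergence per Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context learning in large language models is often explained by saying that each layer takes a step of an optimization algorithm. We determine how much optimization a layer of a causal transformer can do on the basic case of attention regression, ridge-regularized logistic regression. Let $\kappa$ be the condition number and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
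\begin{itemize}
\item On long contexts, no $L$-layer causal transformer of polynomial width can always shrink the distance to the optimum by the factor $q^L/2$. The bound is unconditional and allows arbitrary weights and feed-forward maps.
\item Softmax transformers of polynomial width attain the factor $q^{L-o(L)}$.
\end{itemize}
The depth needed for relative error $\epsilon$ is therefore $(1+o(1))\ln(1/\epsilon)/\ln(1/q)$. The exponential speedup over gradient descent that is known for linear regression does not survive the softmax. Transformers do improve on the optimal black-box first-order rate $1-1/\sqrt\kappa$, but by less than a factor of two in depth. For the normalized and rescaled squared losses, with no assumption on conditioning, we show that predicting one label requires depth polynomial in the dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

A large language model that is shown solved examples can often solve a new one with no change to its weights. A leading explanation of this \emph{in-context learning} is that the layers of the transformer run an optimization algorithm on the examples \cite{gtlv22,asa+22,onr+22,bcw+23}. Gao, Song and Xie \cite{gsx23} support this view for attention regression. They show that an update of the parameter and an update of the data both amount to a bounded shift of the regression target.

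Such comparisons leave open how much optimization $L$ layers can perform. For least squares the answer is far more than $L$ gradient steps, because transformers can run Newton's iteration for the matrix inverse \cite{fcjs24,gyw+24}. We answer the question for a regression problem that contains a softmax.

\paragraph{Attention regression}

\begin{definition}[Three losses]\label{def:loss}
Let the rows of $A_1$ be queries, let the rows of $A_2$ be keys, and let $\mathsf B$ be a row-stochastic target. Put $D(X):=\diag(\exp(A_1XA_2^\top){\bf 1})$ and $S(X):=D(X)^{-1}\exp(A_1XA_2^\top)$.
\begin{itemize}
\item The normalized loss is $\|S(X)-\mathsf B\|_F^2$.
\item The rescaled loss is $\|\exp(A_1XA_2^\top)-D(X)\mathsf B\|_F^2$.
\item The cross-entropy loss is $-\sum_{i,j}\mathsf B_{i,j}\ln S(X)_{i,j}$.
\end{itemize}
\end{definition}

The first two losses are those of \cite{gsx23}. We work with two keys, the smallest nontrivial number. Let $A_2=(1,0)^\top$ and $X=x\in\R^d$, and let row $i$ of $A_1$ and of $\mathsf B$ be $a_i^\top$ and $(b_i,1-b_i)$. The cross-entropy of row $i$ is then the logistic loss
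\begin{align*}
\ell_i(x):=\ln(1+e^{\ip{a_i,x}})-b_i\ip{a_i,x}.
\end{align*}

\paragraph{Turning the regression problem into a prompt}
The prompt lists the examples and ends with an initial point, as in \cite{zc26}.

\begin{definition}[$\kappa$-prompt]\label{def:prompt}
A prompt consists of the tokens $(a_1,b_1),\dots,(a_n,b_n),x_0$, where $a_i,x_0\in\R^d$ and $b_i\in[0,1]$. Let $x^*$ be the minimizer of
\begin{align*}
F(x):=\sum_{i=1}^n\ell_i(x)+\tfrac12\|x\|^2.
\end{align*}
It is a $\kappa$-prompt with parameters $(n,d,B,p)$ if
\begin{itemize}
\item $\nabla^2F(x)\preceq\kappa I$ whenever $\|x-x^*\|\le10\|x_0-x^*\|$;
\item all entries are multiples of $2^{-p}$, $\|a_i\|\le B$, $\|x_0\|\le B$, and $2^{-p}\le\|x_0-x^*\|\le B$.
\end{itemize}
The relative error of an output $\hat x$ is $\|\hat x-x^*\|/\|x_0-x^*\|$.
\end{definition}

Any other positive ridge coefficient reduces to this one by rescaling $x$.

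\section{Our Results}

Throughout, $\kappa\ge2$, $L\ge1$ and
\begin{align*}
q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{align*}
The \emph{bandwidth} of a transformer is the number of bits that one token accumulates in one attention layer. Up to a constant it is the number of heads times the head dimension times the precision. Section~\ref{sec:model} gives the model. As in \cite{sht24,cpw24}, the token-wise maps are arbitrary.

\subsection{Regularized Version}

\begin{theorem}[Lower bound]\label{thm:lower}
For all $\kappa,L$ and $s\ge2$ there is a distribution over $\kappa$-prompts with
\begin{itemize}
\item $d,B\le\poly(\kappa,q^{-L},\log s)$, and
\item $p,\log n=O(L^2\log(s\kappa q^{-L}))$,
\end{itemize}
on which every causal transformer of depth $L$ and bandwidth $s$ has relative error greater than $q^L/2$ with probability at least $0.99$.
\end{theorem}

The dimension is only polylogarithmic in $s$. So the transformer may have room for the Hessian, and for derivatives of any fixed order, at polynomially many points.

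\begin{theorem}[Upper bounds]\label{thm:upper}
Fix $\kappa,L$ and the parameters $(n,d,B,p)$.
\begin{itemize}
\item {\bf Part 1.} Some softmax transformer of depth $L$ and size $\poly(d,B,p,L,\log n,\log\kappa)$ has relative error at most $3(1-1/\sqrt\kappa)^L$ on every $\kappa$-prompt.
\item {\bf Part 2.} For each $\bar q\in(q,1)$ there is a constant $C=C(\kappa,\bar q)$ with the following property. Some randomized softmax transformer of depth $L$ and size $C\poly(d,B,p,L,\log n)$ has, on every $\kappa$-prompt, relative error at most $C\bar q^{L}$ with probability at least $0.99$.
\end{itemize}
\end{theorem}

Let $L^*(\kappa,\epsilon)\ge1$ be the least depth at which softmax transformers of size polynomial in $(d,B,p,\log n)$ reach relative error $\epsilon$ with probability $0.99$ on every $\kappa$-prompt. The polynomial may depend on $\kappa$ and $\epsilon$.

\begin{corollary}[The depth of in-context learning]\label{cor:depth}
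Uniformly in $\kappa\ge2$ and $\epsilon\le1/4$, we have $L^*(\kappa,\epsilon)=\Theta(\sqrt\kappa\log(1/\epsilon))$. For each fixed $\kappa$, as $\epsilon\to0$,
\begin{align*}
L^*(\kappa,\epsilon)=(1+o(1))\frac{\ln(1/\epsilon)}{\ln(1/q)}.
\end{align*}
\end{corollary}

The best rate that a black-box first-order method can guarantee from the condition number alone is $1-1/\sqrt\kappa$ per gradient \cite{dt22,td23}. We have $(1-1/\sqrt\kappa)^2<q<1-1/\sqrt\kappa$. Hence a layer is asymptotically worth more than one step of the optimal gradient method and fewer than two. The ratio tends to two as $\kappa$ grows.

\subsection{Normalized and Rescaled Versions}

The next result has no regularizer, initial point or condition number. The last token is a query, and the task is to predict its label.

\begin{theorem}[Predicting one label]\label{thm:label}
For all $L$ and $s\ge2$ there is a distribution over prompts $(a_1,b_1),\dots,(a_n,b_n),a_{\rm test}$ with binary labels, $\|a_i\|\le1$, $\log n=O(L^2\log(Ls))$ and $d=O(L^5\log(Ls))$ such that the following hold.
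\begin{itemize}
\item {\bf Part 1.} The examples are separable with margin $\gamma=\Omega(L^{-3/2})$. Some $x$ of norm $R=O(L^{7/2}\log(Ls))$ makes all three losses of Definition~\ref{def:loss} at most $1/n$.
\item {\bf Part 2.} All $x$ for which one of these losses is below $1/2$ give $\ip{a_{\rm test},x}$ the same sign.
\item {\bf Part 3.} Every causal transformer of depth $L$ and bandwidth $s$ predicts this sign with probability at most $0.51$.
\end{itemize}
\end{theorem}

At polynomial width, the worst-case depth is thus $\Omega(\gamma^{-2/3})$, $\widetilde\Omega(d^{1/5})$ and $\widetilde\Omega(R^{2/7})$. In the same model, least squares takes one layer, which collects $\sum_ia_ia_i^\top$ and $\sum_ib_ia_i$.

\paragraph{Scope.}
The lower bounds use the causal mask and long, ordered contexts. They make no claim about unmasked attention or i.i.d.\ examples. In Theorem~\ref{thm:lower} the initial point varies with the prompt, and $d$ and $B$ grow with the required accuracy. So there is no conflict with the eventual quadratic convergence of Newton's method on a fixed instance. The constant $C$ in Theorem~\ref{thm:upper} is of tower type, so Part 2 identifies the exponent but is not a practical algorithm.

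\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preli} fixes the model. Section~\ref{sec:lookup} proves that a lookup problem is hard. Section~\ref{sec:lower} encodes that problem as a regression and proves Theorem~\ref{thm:lower}. Sections~\ref{sec:grad} and~\ref{sec:cheb} prove the two parts of Theorem~\ref{thm:upper}. Section~\ref{sec:icl} proves Corollary~\ref{cor:depth} and Theorem~\ref{thm:label}.

\section{Related Work}\label{sec:related}

\paragraph{In-Context Learning}
Gradient descent has been implemented in transformers for linear regression \cite{asa+22,onr+22} and for generalized linear models \cite{bcw+23}. Zhang and Cao \cite{zc26} implement one step of normalized gradient descent per softmax layer for linear classification. Fu et al.\ \cite{fcjs24} observe second-order rates for linear regression, and Giannou et al.\ \cite{gyw+24} emulate Newton's method for regularized logistic regression. The works \cite{lsx+23,gsx23} compare a gradient step with an update of the data in softmax regression. These results describe particular algorithms. We know of no published lower bound for logistic or softmax regression that covers all multi-layer causal transformers.

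\paragraph{Transformer Theory}
Chen, Peng and Wu \cite{cpw24} proved the first unconditional lower bound for multi-layer causal transformers. They show that depth $L$ requires bandwidth more than $n^{2^{-4L}}$ for a function composition task. The task in Section~\ref{sec:lookup} is a tree version of theirs, and our induction follows their indistinguishable decomposition. We include a proof because our application needs an average-case form with $\log n$ polynomial in $L$.

\paragraph{Convex Optimization}
The chain of springs in Section~\ref{sec:lower} is Nesterov's tridiagonal quadratic \cite{nes04}. Arjevani and Shamir \cite{as15} split it between machines under a span assumption, and Woodworth and Srebro \cite{ws16} gave its links a flat region near zero. Those bounds restrict how an algorithm accesses the function. A transformer sees every example, so we must hide the chain among many inactive ones without raising the condition number.

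Section~\ref{sec:cheb} combines several known ideas. It samples the constraints that currently matter, as Clarkson does \cite{cla95}, using precision sampling \cite{ako11} and incoherent sketches \cite{nnw14}. Its analysis uses an energy increment and the exponential weights of Combes and Thomas \cite{ct73}. For tridiagonal linear systems, decay at rate $q$ is classical \cite{dms84}. Our system is neither linear nor tridiagonal, and the new point is that convexity gives the long-range terms a favorable sign.

\section{Preliminary}\label{sec:preli}

This section gives the notation, the model and the facts that we cite.

\subsection{Notations}
Norms are Euclidean or spectral. We write $[m]=\{1,\dots,m\}$, $\sigma(t)=1/(1+e^{-t})$ and $\Lambda=\kappa-1$. The map $\clip_r$ projects $\R$ onto $[-r,r]$. Entropy $H$ and mutual information $I$ are in bits. For a law $\pi$ on a finite set, ${\rm dev}(\pi)$ is its total variation distance from the uniform law. Unit vectors are \emph{$\zeta$-incoherent} if their pairwise inner products lie in $[-\zeta,\zeta]$.

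\subsection{Model}\label{sec:model}

\begin{definition}[Causal transformer]
The initial state $h_i^0$ is the $i$-th token. In layer $t\in[L]$, position $i$ scans the positions $j=1,\dots,i$ with an $s$-bit register, initially zero, and then updates its state:
\begin{align*}
{\rm reg}\leftarrow\Psi_{t,i,j}({\rm reg},h_i^{t-1},h_j^{t-1}),\qquad h_i^t=\Phi_{t,i}(h_i^{t-1},{\rm reg}).
\end{align*}
The maps are arbitrary and may be random, independently of the prompt. The output is the final state of the last token. We call $s$ the bandwidth.

In a \emph{softmax transformer}, each head has queries $\mathsf q_i$, keys $\mathsf k_j$ and values $\mathsf v_j$ that are computed token-wise. The register accumulates $\sum_je^{\ip{\mathsf q_i,\mathsf k_j}}\mathsf v_j$ and $\sum_je^{\ip{\mathsf q_i,\mathsf k_j}}$ for all heads in finite precision, and $\Phi$ receives the ratios. The \emph{size} is the number of bits in a token's register, hidden state, queries, keys and values.
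\end{definition}

The lower bounds hold for the general definition. It includes hard, linear and ReLU attention, as well as softmax with a running maximum.

\subsection{Facts}

\begin{fact}\label{fac:inc}
There are $M$ unit vectors in dimension $O(\zeta^{-2}\log 2M)$ that are $\zeta$-incoherent. Any $k$ of them satisfy $\sum_u\ip{u,x}^2\le(1+k\zeta)\|x\|^2$.
\end{fact}

Random sign vectors give the first claim, and Gershgorin's theorem gives the second.

\begin{fact}\label{fac:info}
Let $X$ be uniform on $[K]^N$, and let $\pi_e$ be the law of $X_e$ given a random variable $Y$. Then $\frac1N\sum_e\E\,{\rm dev}(\pi_e)\le\sqrt{I(X;Y)/N}$. Also, the empirical law of $M$ independent samples from a law on $[K]$ is at expected total variation distance at most $\sqrt{K/M}$ from that law.
\end{fact}

The first claim follows from $\sum_eI(X_e;Y)\le I(X;Y)$ and Pinsker's inequality. The second follows from Cauchy--Schwarz.

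\begin{fact}[\cite{thg17}]\label{fac:interp}
Finitely many triples $(x_i,g_i,G_i)$ are points, gradients and values of some convex $\Lambda$-smooth function on $\R^d$ if and only if, for all $i,j$,
\begin{align*}
G_j\ge G_i+\ip{g_i,x_j-x_i}+\|g_i-g_j\|^2/(2\Lambda).
\end{align*}
\end{fact}

\begin{fact}[{\cite[Algorithm 1 and Theorem 3]{td23}}]\label{fac:item}
There is a method with $y_0=z_0=x_0$ of the following form. The point $z_{k+1}$ is a linear combination of $z_k,y_k,\nabla f(y_k)$, and $y_{k+1}$ is a convex combination of $z_{k+1}$ and $y_k-\nabla f(y_k)/\kappa$. The coefficients depend only on $k,\kappa$ and are $O(\kappa)$. For every $1$-strongly convex and $\kappa$-smooth $f$ with minimizer $x^*$,
\begin{align*}
\|z_k-x^*\|^2\le\frac{\|x_0-x^*\|^2}{1+uA_k},
\end{align*}
where $u=1/\kappa$, $A_0=0$ and $(1-u)^2A_{k+1}=(\sqrt{1+A_k}+\sqrt{1+uA_k})^2$.
\end{fact}

\section{A Hard Lookup Problem}\label{sec:lookup}

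We first define a path through a tree of tables, and then show that $L$ layers cannot find its end.

\begin{definition}[Lookup problem]
Given an integer $W$, let $K=W^L$. The entries and nodes of levels $\ell=0,\dots,L$ are
\begin{align*}
\mathcal E_0=\{\emptyset\},\qquad\mathcal V_\ell=\mathcal E_\ell\times[K],\qquad\mathcal E_{\ell+1}=\mathcal V_\ell\times[W].
\end{align*}
Thus $N_\ell:=|\mathcal E_\ell|=(KW)^\ell$. An instance consists of tables $z_\ell:\mathcal E_\ell\to[K]$ and a guide $w\in[W]^L$. Its path is
\begin{align*}
e_0=\emptyset,\qquad v_\ell=(e_\ell,z_\ell(e_\ell)),\qquad e_{\ell+1}=(v_\ell,w_{\ell+1}).
\end{align*}
An $r$-encoding is a prompt made of blocks $L,L-1,\dots,0$, followed by a guide block. In block $\ell$, each entry $e$ owns at most $r$ fixed positions, whose tokens are determined by $z_\ell(e)$. The guide block has at most $r$ fixed positions, whose tokens are determined by $w$.
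\end{definition}

\begin{lemma}\label{lem:lookup}
Suppose that
\begin{itemize}
\item $\vartheta=1/(400L)$ and $W\ge4Lrs/\vartheta^4$;
\item a causal transformer of depth $L$ and bandwidth $s$ reads an $r$-encoding of a uniformly random instance.
\end{itemize}
Then the law $\pi$ of $z_L(e_L)$, given the output and $e_L$, satisfies $\E\,{\rm dev}(\pi)\le0.005$.
\end{lemma}

\begin{proof}
Fix the randomness of the transformer. Let $M=K/\vartheta^2$, so that $4M\le KW$. Put $\Delta_t=4LrsMN_t$, and note that $\Delta_t/N_{t+1}\le\vartheta^2$.

For $t=0,\dots,L-1$ we construct a random \emph{record} $\Pi_t$, jointly distributed with the tables $z_{>t}$. It contains lists $Z_0,\dots,Z_t$ of $M$ tables each. Let $c=(i_0,\dots,i_t,w)$ be uniform and independent of $(z_{>t},\Pi_t)$, and complete the instance by setting $z_j=Z_j[i_j]$ for $j\le t$. Call blocks $L,\dots,t+1$ the prefix and the rest the suffix. We maintain four properties.
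\begin{itemize}
\item[(a)] The completed instance is uniform.
\item[(b)] The states of the suffix through layer $t+1$ are determined by $(\Pi_t,c)$.
\item[(c)] $I(z_{>t};\Pi_t)\le\Delta_t$.
\item[(d)] The law of $e_{t+1}$ given $\Pi_t$ has expected deviation at most $2t\vartheta$.
\end{itemize}

{\bf Base case.} Let $Z_0$ list every element of $[K]$ equally often. This gives (a) and (d). At most $rK+rW^L=2rK$ pairs of a position and a token can occur in the suffix. For each pair, record its layer-$1$ register at the end of the prefix. This takes $2rKs\le\Delta_0$ bits and gives (b) and (c).

{\bf From $t$ to $t+1$.} Given $(z_{>t+1},\Pi_t)$, draw the $M$ tables of $Z_{t+1}$ independently from the conditional law of $z_{t+1}$. For each $i$, the triple $(z_{>t+1},Z_{t+1}[i],\Pi_t)$ has the law of $(z_{>t+1},z_{t+1},\Pi_t)$. So (a) persists. By (b), the states of the old suffix through layer $t+1$ do not depend on $i$.

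Form $\Pi_{t+1}$ from $\Pi_t$, $Z_{t+1}$ and the following registers, all read at the end of block $t+2$.
\begin{itemize}
\item The registers of block $t+1$ in layers $1,\dots,t+2$, for each table in $Z_{t+1}$. There are at most $LrMN_{t+1}$ of these.
\item The layer-$(t+2)$ register of each position of the old suffix, for each layer-$(t+1)$ state that it can have. By causality, a state in block $j$ varies only with $i_j,\dots,i_t$. So the number of these registers is at most
\begin{align*}
rKM^{t+1}+\sum_{j=0}^trN_jM^{t-j+1}\le rMN_t(K+2)\le rMN_{t+1}.
\end{align*}
\end{itemize}
Every scan in the new suffix through layer $t+2$ either has a known result or can be resumed from a recorded register. This proves (b).

For (c), we have
\begin{align*}
I(z_{>t+1};\Pi_t,Z_{t+1})
&=I(z_{>t+1};\Pi_t)+H(Z_{t+1}\mid\Pi_t)-H(Z_{t+1}\mid\Pi_t,z_{>t+1})\\
&\le I(z_{>t+1};\Pi_t)+M\cdot I(z_{t+1};\Pi_t\mid z_{>t+1})\\
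&\le M\Delta_t,
\end{align*}
where the second step uses conditional independence of the copies and the last step is the chain rule. Now $M\Delta_t\le\Delta_{t+1}/4$, and the registers add at most $(L+1)rsMN_{t+1}\le\Delta_{t+1}/2$ bits.

For (d), write $e_{t+2}=(e_{t+1},Z_{t+1}[i_{t+1}](e_{t+1}),w_{t+2})$. Given the record, $i_{t+1}$ and $w_{t+2}$ are uniform and independent of $e_{t+1}$. So the deviation grows by at most the average, over $e\in\mathcal E_{t+1}$, of the deviation of the empirical law of $(Z_{t+1}[i](e))_{i\in[M]}$. Apply Fact~\ref{fac:info} with $Y=(z_{>t+1},\Pi_t)$. The expected increase is at most $\sqrt{\Delta_t/N_{t+1}}+\sqrt{K/M}\le2\vartheta$.

{\bf Conclusion.} At $t=L-1$, the output and $e_L$ are functions of $(\Pi_t,c)$. Given this pair, $z_L(e_L)$ has law $\pi_{e_L}$, where $\pi_e$ is the law of $z_L(e)$ given $\Pi_t$. By (c), (d) and Fact~\ref{fac:info},
\begin{align*}
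\E\,{\rm dev}(\pi_{e_L})\le2(L-1)\vartheta+\vartheta\le0.005.
\end{align*}
Conditioning on less cannot increase the expected deviation.
\end{proof}

\section{Lower Bound for the Regularized Version}\label{sec:lower}

We turn each table entry into a one-sided spring made of logistic examples. The initial point carries the guide, and at the minimizer only the springs on the path are stretched. Section~\ref{sec:chain} solves one chain, Section~\ref{sec:instance} builds the prompt, and Section~\ref{sec:bounds} bounds its Hessian and locates its minimizer.

In this section $\epsilon=q^L$, $W=2^\omega$, and $\poly$ denotes a polynomial in $\kappa,1/\epsilon,\omega$. Note that $L\le\sqrt\kappa\ln(1/\epsilon)$ and $q\ge1/6$.

\subsection{One Chain}\label{sec:chain}

Let $\lambda=\Lambda/4$, so that $\lambda(1-q)^2=q$. Let $\gamma_\ell=1$ for $\ell<L$ and $\gamma_L=\sqrt{1-q}$. For $0\le\ell\le L$ put
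\begin{align*}
\alpha_\ell=q^{\ell+1}/\gamma_\ell,\qquad t_\ell=(1-q)q^\ell,
\end{align*}
and let $\alpha_{-1}=1$ and $t_{L+1}=0$. Substitution gives
\begin{align}\label{eq:chain}
t_\ell=\alpha_{\ell-1}-\gamma_\ell\alpha_\ell,\qquad\alpha_\ell=\lambda(\gamma_\ell t_\ell-t_{\ell+1}).
\end{align}
The vector $\alpha=(\alpha_0,\dots,\alpha_L)$ has $\|\alpha\|^2=q^2\big(\frac{1-\epsilon^2}{1-q^2}+\frac{\epsilon^2}{1-q}\big)\le\frac{q^2}{1-q}$. Therefore
\begin{align}\label{eq:alpha}
\|\alpha\|\le\alpha_L/\epsilon\le\kappa,\qquad\alpha_L\ge\epsilon/6.
\end{align}

\subsection{The Prompt}\label{sec:instance}

Let $N=\sum_\ell N_\ell$. With a small absolute constant $c_0$ and a large one $C_0$, set
\begin{gather*}
\xi=\frac{c_0\epsilon}{L\kappa},\qquad\Gamma=20\kappa,\qquad m_0=\lceil8\Gamma^2/\xi^2\rceil,\qquad\zeta=\frac{\xi}{5m_0},\\
\beta=\frac{C_0}{\xi}\ln\frac{N\kappa}{\xi},\qquad J=\lceil\beta/\xi\rceil,\qquad\lambda'=(1-10\xi)\lambda,\qquad\mu=J\beta/\lambda'.
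\end{gather*}
Then $N\kappa\beta e^{-\beta\xi/2}\le\xi^2$. Let $Y$ be a sufficiently large $\poly$. We first use the objective $f(x)=\frac12\|x\|^2+\frac1\mu\sum_i\ell_i(x)$ and rescale at the end.

Assign $\zeta$-incoherent unit vectors $u_v\in\R^{d'}$ to all nodes. Since $\log(KN)=O(L^2\omega)$, we can take $d'=\poly$. Identify $[W]$ with $\{\pm1\}^\omega$, and put
\begin{align*}
\bar w=(1,w_1,\dots,w_L),\qquad x_0=(0,Y\bar w)\in\R^{d'}\times\R^{1+L\omega}.
\end{align*}

An entry $e=(v,g)$ of level $\ell\ge1$ has source $v$ and target $v'=(e,z_\ell(e))$. Define its direction and offset by
\begin{align*}
a_e=u_v-\gamma_\ell u_{v'},\qquad o_e=\Gamma(\ip{g,w_\ell}-\omega).
\end{align*}
The root entry has target $v_0$, direction $a_\emptyset=-u_{v_0}$ and offset $o_\emptyset=1$. Call $e$ \emph{open} if it is the root or $g=w_\ell$. Every other entry has $o_e\le-2\Gamma$. For $j\in[J]$, choose a vector $c_{e,j}$ of norm $\poly$, independent of the instance, with $\ip{c_{e,j},\bar w}=o_e-2\xi-j/J$ for all $w$.

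The prompt is the following encoding.
\begin{itemize}
\item Entry $e$ owns $J$ examples, with features $\beta(a_e,c_{e,j}/Y)$ and label $0$.
\item The guide block has $m=\lceil4\mu\|x_0\|^2/\xi\rceil$ \emph{anchor} examples, followed by $x_0$. Each anchor has feature $\xi x_0/\|x_0\|^2$ and label $\sigma(\xi)+\mu\|x_0\|^2/(m\xi)\le1$.
\end{itemize}
This is an $r$-encoding with $r=\poly$. We can therefore choose $\omega=O(\log(s\kappa/\epsilon))$ so that Lemma~\ref{lem:lookup} applies and $W\ge200m_0$.

\subsection{Bounds for the Hessian and the Minimizer}\label{sec:bounds}

Write $x=x_0+(x',y')$, and let $\mathcal B$ be the ball $\|x-x_0\|\le\Gamma$. Put $t_e(x)=\ip{a_e,x'}+o_e$ and
\begin{align*}
\phi(t)=\frac1{J\beta}\sum_{j=1}^J\ln(1+e^{\beta(t-2\xi-j/J)}),\qquad
\tilde f(x)=\tfrac12\|x-x_0\|^2+\lambda'\sum_e\phi(t_e(x)).
\end{align*}
The function $\phi''$ is a Riemann sum, with spacing $\beta/J\le\xi$, of the unimodal density $\sigma'$. By monotonicity, $\phi'(t)$ is within $1/J$ of $\int_0^1\sigma(\beta(t-2\xi-c))\,{\rm d}c$. Replacing $\sigma$ by a step changes this integral by at most $2/\beta$. Hence
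\begin{align}\label{eq:spring}
0\le\phi''\le1+\xi\ \text{ on }\R,\qquad\phi'(t)=t+O(\xi)\ \text{ on }[-\xi,1+\xi].
\end{align}
At a point $x$, call a node \emph{large} if $|\ip{u_v,x'}|\ge\xi/2$, and call an entry \emph{active} if $t_e(x)>\xi$.

\begin{lemma}\label{lem:instance}
For every instance and every $x\in\mathcal B$, the following hold.
\begin{itemize}
\item {\bf Part 1.} At most $m_0$ nodes are large, and at most $2m_0+1$ entries are active.
\item {\bf Part 2.} $\|\nabla^2f(x)-\nabla^2\tilde f(x)\|\le3\xi$ and $\|\nabla f(x)-\nabla\tilde f(x)\|\le3\Gamma\xi$.
\item {\bf Part 3.} $\nabla^2f(x)\preceq(\kappa-\xi)I$.
\item {\bf Part 4.} The minimizer $x^*$ of $f$ is within $\alpha_L/100$ of $\bar x:=x_0+(\sum_{\ell=0}^L\alpha_\ell u_{v_\ell},0)$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} If $m_0+1$ nodes were large, Fact~\ref{fac:inc} would give $(m_0+1)\xi^2/4\le2\Gamma^2$, which is false. An active entry is open, because $|\ip{a_e,x'}|\le2\Gamma$. Unless it is the root, it has a large endpoint. Each node is the source of at most one open entry and the target of at most one entry, so the count follows.

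{\bf Proof of Part 2.} The anchors contribute $-x_0$ to $\nabla f(x_0)$, and a matrix of norm at most $2\xi$ to $\nabla^2f$ everywhere. Together with $\frac12\|x\|^2$, they match $\frac12\|x-x_0\|^2$ on $\mathcal B$ to within $2\xi$ in the Hessian and $2\Gamma\xi$ in the gradient.

Example $(e,j)$ has logit $\beta(t_e(x)-2\xi-j/J+\ip{c_{e,j},y'}/Y)$, and $\tilde f$ drops the last term. For large $Y$, an inactive entry has logits at most $-\beta\xi/2$ in both functions. So all inactive entries together contribute $O(N\kappa\beta e^{-\beta\xi/2})=O(\xi^2)$ to each gradient and Hessian. By Part 1, the active entries own only $\poly$ examples. For each of these, the two contributions differ by $\poly/Y$. Our choice of $Y$ makes the total at most $\xi/2$.

{\bf Proof of Part 3.} The active entries touch at most $5m_0$ nodes, each at most twice. For any $h\in\R^{d'}$, Fact~\ref{fac:inc} gives
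\begin{align*}
\sum_{e\text{ active}}\ip{a_e,h}^2\le4\sum_{v\text{ touched}}\ip{u_v,h}^2\le4(1+\xi)\|h\|^2.
\end{align*}
By Eq.~\eqref{eq:spring} and Part 2,
\begin{align*}
\|\nabla^2f(x)\|\le1+\Lambda(1-10\xi)(1+\xi)^2+4\xi\le\kappa-\xi.
\end{align*}

{\bf Proof of Part 4.} We have $\|\bar x-x_0\|\le(1+\xi)\|\alpha\|$, so $\bar x\in\mathcal B$. Also $\zeta\sum_\ell\alpha_\ell\le\xi/5$. Hence $\ip{u_v,\bar x'}$ is within $\xi/5$ of $\alpha_\ell$ if $v=v_\ell$, and within $\xi/5$ of zero if $v$ is off the path. An open entry off the path has both endpoints off the path, so it is inactive. On the path, Eq.~\eqref{eq:chain} gives $|t_{e_\ell}(\bar x)-t_\ell|\le\xi$. By Eq.~\eqref{eq:spring} and Part 2, $\nabla f(\bar x)$ is within $O(L\kappa\xi)$ of
\begin{align*}
\Big(\sum_{\ell=0}^L(\alpha_\ell-\lambda\gamma_\ell t_\ell+\lambda t_{\ell+1})u_{v_\ell},\,0\Big)=0.
\end{align*}
Since $f$ is $1$-strongly convex, $\|x^*-\bar x\|=O(c_0\epsilon)$. Now use Eq.~\eqref{eq:alpha}.
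\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a uniformly random instance. By Part 4 of Lemma~\ref{lem:instance} and Eq.~\eqref{eq:alpha},
\begin{align*}
\alpha_L/2\le\|x_0-x^*\|\le1.02\,\alpha_L/\epsilon\le1.02\,\kappa.
\end{align*}
So the ball in Definition~\ref{def:prompt} lies in $\mathcal B$, where Part 3 bounds the Hessian.

Suppose that the output $\hat x$ has relative error at most $\epsilon/2$. Then $\|\hat x-\bar x\|\le0.52\,\alpha_L$. Thus $\hat x\in\mathcal B$ and $\ip{u_{v_L},\hat x'}\ge0.4\,\alpha_L$, so $v_L$ is large at $\hat x$. The output therefore determines a list of at most $m_0$ nodes that contains $v_L$. By Lemma~\ref{lem:lookup}, this has probability at most $m_0/K+0.005\le0.01$.

Finally, multiply $x$ and $x_0$ by $\sqrt\mu$, and divide the features by $\sqrt\mu$. This turns $\mu f$ into $F$ and preserves the Hessian bound and relative errors. Round each token to $p$ fractional bits. The prompt is still an $r$-encoding, and on the rescaled ball the gradient and Hessian change by at most $2^{-p}n\poly$. For a suitable $p=O(L^2\omega)$, the slack in the inequalities above absorbs this change. We have $d,B=\poly$ and $\log n=O(L^2\omega)$.
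\end{proof}

\section{Gradient}\label{sec:grad}

We show that one softmax layer evaluates weighted gradients. Part 1 of Theorem~\ref{thm:upper} follows. We may assume $B\ge1$.

\begin{lemma}\label{lem:grad}
Suppose that
\begin{itemize}
\item example $i$ holds a vector $c_i\in\R^m$ of norm at most $2^{p'}$;
\item the last token holds $D$ points $y$ of norm at most $12B$.
\end{itemize}
Then one softmax layer of size $\poly(d,m,D,B,p,p',\log n)$ gives the last token all the matrices $\sum_ic_i\nabla\ell_i(y)^\top$ to within $2^{-p'}$.
\end{lemma}

\begin{proof}
We have $\nabla\ell_i(y)=(\sigma(\ip{a_i,y})-b_i)a_i$ and $|\ip{a_i,y}|\le H:=12B^2$. The function $z\mapsto\sigma(H\ln z)$ is analytic and bounded by $1$ in the sector $|\arg z|<\pi/(2H)$. This sector contains a Bernstein ellipse of $[1/e,e]$ with parameter $1+\Omega(1/H)$. By Bernstein's theorem \cite[Theorem 8.2]{tre13}, there are coefficients $\pi_j$ with
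\begin{align*}
\Big|\sigma(t)-\sum_{j=0}^k\pi_je^{jt/H}\Big|\le\frac{2^{-2p'-1}}{nB}\quad\text{for }|t|\le H,\qquad k=O(H(p'+\log(nH))).
\end{align*}
They are of size $2^{O(k)}$, since the polynomial is bounded on $[1/e,e]$.

Use one head for each pair $(y,j)$, with query $jy/H$. Example $i$ has key $a_i$ and value $(c_ia_i^\top,0)$. The last token has key $0$ and value $(0,1)$. Dividing the head's output by its last coordinate gives $\sum_ie^{j\ip{a_i,y}/H}c_ia_i^\top$. One more head, with zero query, gives $\sum_ib_ic_ia_i^\top$ in the same way. The required matrices are linear combinations of these. All magnitudes and normalizers have polynomially bounded logarithms, so polynomial precision suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, Part 1]
Let $R=\|x_0-x^*\|$ and $G=\sum_i\ell_i$. Take $x,y$ within distance $R$ of $x^*$. The point $y'=y-(\nabla G(y)-\nabla G(x))/\Lambda$ is within $3R$ of $x^*$. Bound $G(y')$ below by convexity at $x$ and above by smoothness at $y$. This gives the inequality of Fact~\ref{fac:interp} for $x,y$.

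Run the method of Fact~\ref{fac:item} on $F$. Suppose that $y_0,\dots,y_k$ are within $R$ of $x^*$. Then some globally $\kappa$-smooth, $1$-strongly convex function has the same gradients as $F$ at these points and at $x^*$. So the guarantee holds for $z_{k+1}$. A gradient step does not increase the distance to $x^*$, so $y_{k+1}$ is also within $R$. By induction, the guarantee holds for all $k$.

The recursion for $A_k$ gives $(1-u)\sqrt{1+uA_{k+1}}=\sqrt{1+uA_k}+u\sqrt{1+A_k}$. Hence $S_k:=\sqrt{1+uA_k}+\sqrt{u(1+A_k)}$ satisfies $S_{k+1}\ge S_k/(1-\sqrt u)$. Since $S_0\ge1$ and $\sqrt{1+uA_L}\ge S_L/2$,
\begin{align*}
\|z_L-x^*\|\le2(1-1/\sqrt\kappa)^LR.
\end{align*}
The last token obtains one gradient per layer from Lemma~\ref{lem:grad}. Each step amplifies errors by $\poly(\kappa)$, so $p'=O(p+L\log\kappa)$ suffices to obtain the constant $3$.
\end{proof}

\section{Upper Bound at the Rate \texorpdfstring{$q$}{q}}\label{sec:cheb}

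To beat the black-box rate we use the individual examples. The transformer works in phases of $T+2$ layers, during which the last token grows a subspace. Each layer samples the part of the loss that is curved along the current subspace. The last token then enlarges the subspace many times using the sample alone. Sections~\ref{sec:split} to~\ref{sec:grow} describe a phase, and Section~\ref{sec:decay} shows that the subspace approaches the minimizer at any rate above $q$.

Fix $\nu$ with $1/\bar q<\nu<1/q$. The quantity
\begin{align*}
\varrho:=\Lambda(\nu-1)^2/(4\nu)
\end{align*}
increases with $\nu$ and equals $1$ at $\nu=1/q$. So $\varrho<1$. We will choose constants $T,\zeta,D,\rho$, in this order, depending only on $\kappa$ and $\bar q$.

\subsection{Splitting the Gradient}\label{sec:split}

A phase starts with a point $\bar x$ and a number $R\ge\|\bar x-x^*\|$. We assume that the ball of radius $\rho R$ about $\bar x$ lies in the ball of Definition~\ref{def:prompt}. Let $f(y)=F(\bar x+Ry)/R^2$, and write $x$ for its minimizer, so that $\|x\|\le1$. Then
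\begin{align*}
\nabla f(y)=y+g_0+\sum_i\psi_i(\ip{a_i,y})a_i,\qquad\psi_i(t)=\frac{\sigma(\ip{a_i,\bar x}+Rt)-\sigma(\ip{a_i,\bar x})}{R}.
\end{align*}
Here $g_0=\nabla f(0)$ has norm at most $\kappa$, and $\psi_i$ is increasing with $\psi_i(0)=0$. Averaging the Hessian over the segment from $0$ to $y$ gives
\begin{align}\label{eq:secant}
\sum_i\frac{\psi_i(\ip{a_i,y})}{\ip{a_i,y}}a_ia_i^\top\preceq\Lambda I\qquad\text{for }\|y\|\le\rho,
\end{align}
where $0/0$ is read as $0$.

The phase builds subspaces $V_0\subseteq\dots\subseteq V_T$ of dimension at most $D$, with nested orthonormal bases. Let $U_k$ consist of the basis vectors of $V_k$ multiplied by $\pm\rho$. Put
\begin{align*}
r_{i,0}=0,\qquad r_{i,k}=\max_{u\in U_{k-1}}\ip{a_i,u}\quad(k\in[T]),\qquad r_{i,T+1}=\infty.
\end{align*}
For $k\in[T+1]$ define
\begin{align*}
g_k(y)=\sum_i\Big(\psi_i(\clip_{r_{i,k}}\ip{a_i,y})-\psi_i(\clip_{r_{i,k-1}}\ip{a_i,y})\Big)a_i.
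\end{align*}
Then $\nabla f(y)=y+g_0+\sum_{k=1}^{T+1}g_k(y)$. We take $\rho=\kappa\sqrt D/\zeta$.

\begin{lemma}\label{lem:pieces}
The pieces $g_k$ have the following properties.
\begin{itemize}
\item {\bf Part 1.} Each $g_k$ is monotone and $\Lambda$-Lipschitz on the unit ball, and $g_k(0)=0$.
\item {\bf Part 2.} $g_k(x)=H_kx$ for matrices $H_k\succeq0$ with $\sum_kH_k\preceq\Lambda I$.
\item {\bf Part 3.} If $k\ge2$ and $y\in V_{k-2}$, then $|\ip{g_k(x),y}|\le\zeta\|y\|$.
\end{itemize}
\end{lemma}

\begin{proof}
The coefficient of $a_i$ in $g_k$ is a function of $t=\ip{a_i,y}$. It vanishes at $0$, and its derivative is $\psi_i'(t){\bf 1}[r_{i,k-1}<|t|<r_{i,k}]$ almost everywhere. This gives Part 1.

Write this coefficient at $x$ as $h_{i,k}\ip{a_i,x}$, with $h_{i,k}\ge0$ and $h_{i,k}=0$ if $\ip{a_i,x}=0$. Then $H_k=\sum_ih_{i,k}a_ia_i^\top$ satisfies Part 2 by Eq.~\eqref{eq:secant}.

If $h_{i,k}>0$, then $|\ip{a_i,x}|>r_{i,k-1}$. For $y\in V_{k-2}$ we have $|\ip{a_i,y}|\le\sqrt D\|y\|r_{i,k-1}/\rho$. Hence $|\ip{H_kx,y}|\le\sqrt D\|y\|\ip{H_kx,x}/\rho\le\zeta\|y\|$.
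\end{proof}

\subsection{Sampling One Piece}

\begin{lemma}\label{lem:sample}
Let $k\in[T]$ and $\eta\in(0,1)$, and suppose that the last token knows $U_0,\dots,U_{k-1}$. After one more softmax layer, it can evaluate $g_k$ at $D$ adaptively chosen points with no further attention. Each estimate $\hat g_k(v)$ has error at most $\zeta$, except with probability $3\eta$. The size is polynomial in $d,B,p,\log n,|\log R|,1/\eta$ and $\rho$.
\end{lemma}

\begin{proof}
We describe the sample for one evaluation. The layer draws $D$ independent copies and uses each once, so every point $v$ is independent of the copy used for it.

{\bf The estimator.} Give example $i$ the mass
\begin{align*}
m_i=\sum_{u\in U_{k-1}}\psi_i(\ip{a_i,u})\ip{a_i,u}\ge0.
\end{align*}
By Eq.~\eqref{eq:secant}, $\sum_im_i\le2D\Lambda\rho^2$. The $i$-th term $G_i$ of $g_k(v)$ has norm at most $\max_{u\in U_{k-1}}|\psi_i(\ip{a_i,u})|\,\|a_i\|$. Taking traces in Eq.~\eqref{eq:secant} gives
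\begin{align*}
\sum_i\frac{\|G_i\|^2}{m_i}\le\sum_{u\in U_{k-1}}\sum_i\frac{\psi_i(\ip{a_i,u})}{\ip{a_i,u}}\|a_i\|^2\le2Dd\Lambda.
\end{align*}
Let $N=2Dd\Lambda/(\zeta^2\eta)$. Position $i$ holds an independent random number $\theta_i$, equal to $2^j$ with probability $2^{-j-1}$ for $j\ge0$. Keep example $i$ if $\theta_im_i\ge1/(2N)$. This has probability $\pi_i\ge\min\{1,Nm_i\}$. The estimator $\sum_{i\text{ kept}}G_i/\pi_i$ is unbiased, with mean squared error at most $2Dd\Lambda/N=\zeta^2\eta$. So it has error at most $\zeta$ except with probability $\eta$.

{\bf Retrieving the kept examples.} Except with probability $\eta$, all $\theta_i\le n/\eta$; a position with a larger value sends zero below. We have $\E[\theta_i{\bf 1}[\theta_i\le n/\eta]]\le\log_2(2n/\eta)$. So, except with a further probability $\eta$,
\begin{align*}
\sum_i\theta_im_i\le S:=2D\Lambda\rho^2\log_2(2n/\eta)/\eta.
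\end{align*}
The \emph{name} $(i,a_i,\theta_i)$ of an example is a string of polynomially many bits. By Fact~\ref{fac:inc}, assign $1/(10NS)$-incoherent unit vectors, of polynomial dimension, to all possible names. Let $\chi_i$ be the vector of example $i$. Since
\begin{align*}
m_i=\frac1R\sum_{u\in U_{k-1}}\ip{\nabla\ell_i(\bar x+Ru)-\nabla\ell_i(\bar x),u},
\end{align*}
Lemma~\ref{lem:grad} with $c_i=\theta_i\chi_i$ gives the last token $\sum_i\theta_im_i\chi_i$ to within $1/(10N)$.

The inner product of this vector with that of a kept name is at least $3/(10N)$. For a name that does not occur, it is at most $2/(10N)$. Thresholding thus lists all kept examples, and lists only examples that occur. From the names, the last token computes $m_i,\pi_i,G_i$ and the estimator.
\end{proof}

\subsection{Growing the Subspace}\label{sec:grow}

A phase runs as follows. Let $M=\lceil\zeta^{-2}\rceil$.
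\begin{enumerate}
\item One layer estimates $g_0$ to within $\zeta$. Let $V_0$ be a line that contains the estimate.
\item For $j=1,\dots,T$, one layer samples $g_j$ by Lemma~\ref{lem:sample}. The last token sets $V_{j,0}=V_{j-1}$. For $m=0,\dots,M-1$ it takes a minimal $\zeta$-net $\mathcal N$ of the unit ball of $V_{j,m}$ and sets
\begin{align*}
V_{j,m+1}=V_{j,m}+{\rm span}\{\hat g_k(v):k\in[j],\ v\in\mathcal N\}.
\end{align*}
Then it sets $V_j=V_{j,M}$.
\item One layer estimates $\nabla f$ to within $\zeta$ on a minimal $\zeta$-net of the unit ball of $V_T$. The phase returns $\bar x+Rv$, where $v$ has the smallest estimated gradient norm.
\end{enumerate}
A net in dimension $h$ has at most $(3/\zeta)^h$ points. So all dimensions, and the total number of evaluations, are bounded by a number $D$ that depends only on $T$ and $\zeta$.

\subsection{Decay of the Distance}\label{sec:decay}

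\begin{lemma}\label{lem:decay}
Suppose that
\begin{itemize}
\item all estimates in the phase have error at most $\zeta$;
\item $\zeta\le c_1/(T\kappa\nu^{2T+2})$ for a small absolute constant $c_1$.
\end{itemize}
Then ${\rm dist}(x,V_T)\le C_1\nu^{-T}$, where $C_1^2=(\kappa+1)/(1-\varrho)$.
\end{lemma}

\begin{proof}
{\bf Choosing the levels.} Fix $j\in[T]$. The projections of $x$ onto $V_{j,0},\dots,V_{j,M}$ have orthogonal increments. So for some $m<M$, the projections onto $V_{j,m}$ and $V_{j,m+1}$ differ by at most $\zeta$. Let $Q_j=V_{j,m}$, so that $V_{j-1}\subseteq Q_j\subseteq V_j$. Put $Q_{-1}=\{0\}$, $Q_0=V_0$ and $Q_{T+1}=\R^d$, and let $P_j$ project onto $Q_j$.

For $1\le k\le j\le T$ we claim that
\begin{align}\label{eq:sign}
\ip{g_k(x),x-P_jx}\ge\ip{g_k(P_jx),x-P_jx}\ge-2\kappa\zeta.
\end{align}
The first step is monotonicity. For the second, take a net point $v$ within $\zeta$ of $P_jx$. The vector $\hat g_k(v)$ is within $\kappa\zeta$ of $g_k(P_jx)$, has norm at most $\kappa$, and lies in $V_{j,m+1}$. The projection of $x-P_jx$ onto that subspace has norm at most $\zeta$. This proves the claim.

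{\bf Two test vectors.} For $0\le j\le T+1$, let $x^{(j)}=(P_j-P_{j-1})x$ and $\lambda_j=(-\nu)^j$. Put
\begin{align*}
y=\sum_j\lambda_jx^{(j)},\qquad z=\sum_j\lambda_j^2x^{(j)}.
\end{align*}
Then $\ip{x,z}=\|y\|^2$. Fix $k\in[T+1]$, and let $c_j=(\lambda_j-\lambda_{k-1})(\lambda_j-\lambda_k)$. Expanding this product gives
\begin{align}\label{eq:test}
z+(\nu-1)\lambda_{k-1}y-\nu\lambda_{k-1}^2x=\sum_jc_jx^{(j)}.
\end{align}
We have $c_{k-1}=c_k=0$ and $|c_j|\le4\nu^{2T+2}$. For $j\ge k$,
\begin{align*}
c_{j+1}-c_j=(\nu^2-1)\lambda_j(\lambda_j-\lambda_{k-1})\ge0.
\end{align*}
By summation by parts, the right side of Eq.~\eqref{eq:test} equals
\begin{align*}
\sum_{j\le k-2}c_jx^{(j)}+\sum_{j=k}^T(c_{j+1}-c_j)(x-P_jx).
\end{align*}
The first sum lies in $V_{k-2}$, and it is empty if $k=1$. The second has nonnegative weights of total at most $4\nu^{2T+2}$. By Part 3 of Lemma~\ref{lem:pieces} and Eq.~\eqref{eq:sign}, the inner product of this vector with $g_k(x)$ is at least $-\delta$, where $\delta:=12\kappa\nu^{2T+2}\zeta$. Therefore
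\begin{align*}
\ip{g_k(x),z}&\ge\nu\lambda_{k-1}^2\ip{H_kx,x}-(\nu-1)\lambda_{k-1}\ip{H_kx,y}-\delta\\
&\ge-\frac{(\nu-1)^2}{4\nu}\ip{H_ky,y}-\delta,
\end{align*}
where the first step uses Eq.~\eqref{eq:test} and the second completes the square using $H_k\succeq0$.

{\bf Summing.} The estimate of $g_0$ lies in $Q_0$, and $\|P_0z\|\le1$. So $\ip{g_0,z}\ge-\kappa-\delta$. Using $\nabla f(x)=0$ and $\sum_kH_k\preceq\Lambda I$, we obtain
\begin{align*}
0=\ip{\nabla f(x),z}\ge(1-\varrho)\|y\|^2-\kappa-(T+2)\delta.
\end{align*}
Since $(T+2)\delta\le1$, we get $\|y\|\le C_1$. Finally, ${\rm dist}(x,V_T)\le\|x^{(T+1)}\|\le\nu^{-T}\|y\|$.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, Part 2]
By Lemma~\ref{lem:decay} and strong convexity, the point $v$ chosen at the end of a phase satisfies
\begin{align*}
\|v-x\|\le\|\nabla f(v)\|\le\kappa(C_1\nu^{-T}+\zeta)+2\zeta.
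\end{align*}
Since $1/\nu<\bar q$, we can choose $T$, and then $\zeta$, to make this at most $\bar q^{T+2}$. So a phase of $T+2$ layers replaces $R$ by $\bar q^{T+2}R$.

To start, one gradient gives a number $R_0$ with $\|x_0-x^*\|\le R_0\le3\kappa\|x_0-x^*\|$. By Part 1, a constant number of layers then gives a point $\bar x$ within $R:=R_0/(\kappa\rho)$ of $x^*$. The ball of radius $\rho R$ about $\bar x$ lies within distance $6\|x_0-x^*\|$ of $x^*$. The same holds in every later phase.

Run as many phases as fit in $L$ layers. The initial and leftover layers cost a constant factor in the error; if $L$ is too small to start, output $x_0$. With $\eta=1/(300LD)$, all estimates are accurate with probability at least $0.99$. Since $|\log R|=O(p+\log(B\rho)+L)$ throughout, the size is $C\poly(d,B,p,L,\log n)$. The last token needs to store only $x_0$ and its past attention outputs, from which everything else is recomputed.
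\end{proof}

\section{In-Context Learning}\label{sec:icl}

Section~\ref{sec:depth} combines the upper and lower bounds. Section~\ref{sec:label} treats the losses of \cite{gsx23}.

\subsection{Regularized Version}\label{sec:depth}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Fix $\kappa$ and $L$, and let $s$ grow in Theorem~\ref{thm:lower}. Then $d,B,p$ and $\log n$ are polylogarithmic in $s$, so any fixed polynomial in them is eventually below $s$. Hence depth $L$ fails whenever $\epsilon\le q^L/2$. This gives
\begin{align*}
L^*(\kappa,\epsilon)>\frac{\ln(1/(2\epsilon))}{\ln(1/q)}.
\end{align*}
Since $\ln(1/q)=\Theta(1/\sqrt\kappa)$, Part 1 of Theorem~\ref{thm:upper} gives the first claim. Part 2, with $\bar q$ decreasing to $q$, gives the second.
\end{proof}

\subsection{Normalized and Rescaled Versions}\label{sec:label}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
Use Lemma~\ref{lem:lookup} with $r=L+2$ and an even $W=O(L^6s)$. Let $\eta=1/(8L)$. Take the following unit vectors, with different families in orthogonal subspaces:
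\begin{itemize}
\item two orthogonal vectors ${\bf t}$ and $a_{\rm test}$;
\item for each $\ell<L$, an $\eta/6$-incoherent family $(u_v)_{v\in\mathcal V_\ell}$;
\item for each $\ell\in[L]$, an $\eta/6$-incoherent family $(u_{\ell,g})_{g\in[W]}$.
\end{itemize}
By Fact~\ref{fac:inc}, $d=O(L^5\log(Ls))$ suffices.

Each vector $c$ in the list below gives an example with feature $-c/3$ and label $0$.
\begin{itemize}
\item For an entry $e=(v,g)$ of level $L$, take $(-1)^{z_L(e)}a_{\rm test}-u_v-u_{L,g}+\frac74{\bf t}$.
\item For an entry $e=(v,g)$ of level $1\le\ell<L$, take $u_{(e,z_\ell(e))}-u_v-u_{\ell,g}+(1+\eta){\bf t}$.
\item For the root, take $u_{v_0}-(1-\eta){\bf t}$.
\item In the guide block, take ${\bf t}$ and $u_{\ell,w_\ell}-(1-\eta){\bf t}$ for $\ell\in[L]$.
\end{itemize}
The query comes last. This is an $r$-encoding, and all features have norm at most $1$.

An example with label $0$ and logit $\tau$ contributes $2\sigma(\tau)^2$, $2e^{2\tau}$ and $\ln(1+e^\tau)$ to the three losses. Each of these is at least $1/2$ if $\tau\ge0$, and at most $2e^\tau$ if $\tau\le0$. Let $\chi=(-1)^{z_L(e_L)}$.

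{\bf Proof of Part 1.} Put
\begin{align*}
\bar x={\bf t}+\frac\chi2a_{\rm test}+\sum_{\ell<L}u_{v_\ell}+\sum_{\ell=1}^Lu_{\ell,w_\ell}.
\end{align*}
For the guide block and for the entries on the path, $\ip{c,\bar x}\in\{\eta,1/4,1\}$. For an entry $(v,g)$ off the path, $\ip{u_v+u_{\ell,g},\bar x}\le1+\eta/6$. In all cases $\ip{c,\bar x}\ge\eta/2$. Since $\|\bar x\|=O(\sqrt L)$, the margin is $\Omega(L^{-3/2})$. Multiplying $\bar x$ by $(6/\eta)\ln(2n^2)$ makes each loss at most $1/n$.

{\bf Proof of Part 2.} If one of the losses is below $1/2$, then $\ip{c,x}>0$ for every $c$. So $t:=\ip{{\bf t},x}>0$ and $\ip{u_{\ell,w_\ell},x}>(1-\eta)t$. Induction along the path gives $\ip{u_{v_\ell},x}>(1-(2\ell+1)\eta)t$ for $\ell<L$. The example of $e_L$ then gives
\begin{align*}
\chi\ip{a_{\rm test},x}>(2-2L\eta-7/4)\,t=0.
\end{align*}

{\bf Proof of Part 3.} The common sign is $\chi$. Since $K$ is even, Lemma~\ref{lem:lookup} shows that it is predicted with probability at most $0.505$.
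\end{proof}

\begin{thebibliography}{99}
\bibitem{asa+22} E. Aky\"urek, D. Schuurmans, J. Andreas, T. Ma and D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. ICLR, 2023.
\bibitem{ako11} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
\bibitem{as15} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{bcw+23} Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. NeurIPS, 2023.
\bibitem{cpw24} L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
\bibitem{cla95} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
\bibitem{ct73} J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. Comm. Math. Phys., 1973.
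\bibitem{dms84} S. Demko, W. Moss and P. Smith. Decay rates for inverses of band matrices. Math. Comp., 1984.
\bibitem{dt22} Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. J. Complexity, 2022.
\bibitem{fcjs24} D. Fu, T.-Q. Chen, R. Jia and V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. arXiv:2310.17086, 2023.
\bibitem{gsx23} Y. Gao, Z. Song and S. Xie. In-context learning for attention scheme: from single softmax regression to multiple softmax regression via a tensor trick. arXiv, July 2023.
\bibitem{gtlv22} S. Garg, D. Tsipras, P. Liang and G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
\bibitem{gyw+24} A. Giannou, L. Yang, T. Wang, D. Papailiopoulos and J. D. Lee. How well can transformers emulate in-context Newton's method? arXiv:2403.03183, 2024.
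\bibitem{lsx+23} S. Li, Z. Song, Y. Xia, T. Yu and T. Zhou. The closeness of in-context learning and weight shifting for softmax regression. arXiv, 2023.
\bibitem{nnw14} J. Nelson, H. Nguyen and D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. Linear Algebra Appl., 2014.
\bibitem{nes04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{onr+22} J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
\bibitem{sht24} C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
\bibitem{td23} A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. Math. Program., 2023. arXiv:2101.09741.
\bibitem{thg17} A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.
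\bibitem{tre13} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{ws16} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\bibitem{zc26} C. Zhang and Y. Cao. Transformers efficiently perform in-context logistic regression via normalized gradient descent. arXiv:2605.06609, 2026.
\end{thebibliography}

\end{document}
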